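# Innovation Bandits without Smooth Fit: A Switching Proof of the Gittins Index Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who funds a technology on an experience curve must decide when to abandon it. Baumgärtner, Köhler-Schindler and Pless (2025) express the Gittins index of such a technology through a stopping boundary, which they characterize by an integral equation. Their derivation rests on global differentiability of the value function and on a change-of-variable formula with local time. In this paper, we give a self-contained proof that needs neither. We compare two investors who switch the technology on and off near the boundary. One cannot gain in expectation and the other cannot lose, yet both payoffs converge to the integral in the equation. The proof covers every bounded time-dependent drift and every continuous, non-increasing utility that is bounded above and has a finite discounted expectation. Whenever the boundary is finite, we show that it is the only continuous solution. It determines the index at every cost where utility is below its supremum. None of these three qualifications can simply be dropped.

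## 1 Introduction

Technologies tend to become cheaper as they are deployed, but the size of the decline is uncertain (Wright, 1936). Choosing between them is therefore a multi-armed bandit problem, in which each technology is ranked by its Gittins index (Gittins, 1979). Baumgärtner et al. (2025) develop this approach for *innovation bandits*, whose log-cost is a Brownian motion with a time-dependent drift. Their main result, Theorem 1, reads the index off an optimal stopping boundary and identifies that boundary as the unique solution of an integral equation.

However, the route to this equation is long. It passes through monotonicity of the boundary (Milazzo, 2024), global $C^1$ regularity of the value function (De Angelis and Peskir, 2020), continuity of the boundary (Peskir, 2019), and a change-of-variable formula with local time on curves (Peskir, 2005a). Uniqueness requires a further argument, which their appendix does not supply.

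In this paper, we obtain the equation directly from the meaning of the boundary. The equation says that an investor who starts on the boundary, and operates the technology exactly when its cost lies below the boundary, breaks even. We approximate this investor in two ways. The first approximation switches on at the boundary and off slightly above it. Each of its operating spells *begins* where stopping is optimal, so no spell has a positive expected payoff. The second switches on slightly below the boundary and off at it. Each of its spells *ends* at the optimal time, so no spell has a negative expected payoff. The two payoffs have the same limit, which must be zero.

### 1.1 Related Optimal Stopping Literature

Equations of this type are best known from American options (Kim, 1990; Jacka, 1991; Carr et al., 1992). There are several alternatives to the derivation described above. Jacka (1993) and Babilua (2006) work with the Snell envelope and semimartingale local time. Christensen and Salminen (2018) use the Riesz representation of excessive functions, and identify the representing measure through smoothness of the value function. Kruse and Strack (2019) obtain a different equation from a reflected process.

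Switching at a boundary is also a familiar idea. Carr and Jarrow (1990) study it as a trading strategy, and Carr et al. (1992) use it to interpret the early exercise premium. Kaspi and Mandelbaum (1995) compute Gittins indices from excursions. Our switching times are those of Doob's upcrossing argument. We have not found the two-sided comparison of switching rules in earlier work.

Our uniqueness proof starts from the method of Peskir (2005b), in the Markovian form of Christensen and Salminen (2018) and Christensen et al. (2019). The first two of our four steps are theirs. Theorem 2.5 of Christensen et al. (2019) is the closest general result. It assumes both an integral representation of the value function and a sign condition on the candidate stopping region. In our setting, we prove both.

### 1.2 Summary of Contributions

Our main contribution is a short derivation of the integral equation that uses no smooth fit, partial differential equation, or stochastic calculus. Second, when the boundary is finite, we prove uniqueness among all continuous real-valued functions, with no sign, growth, or monotonicity condition. Third, we use uniqueness to obtain the index formula wherever utility is below its supremum. All three results assume a bounded drift that depends only on time and a utility as in Appendix A. No theorem from optimal stopping is taken as given.

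### 1.3 Outline

Section 2 sets up the model and Section 3 states the theorem. Section 4 discusses its scope and Section 5 concludes. Appendix A lists the assumptions and Appendix B contains the complete proof.

## 2 A retirement problem for a single technology

### 2.1 Cost Dynamics

The log-cost follows $dc(t)=\mu(t)\,dt+\sigma\,dB(t)$, where $B$ is a standard Brownian motion, $\sigma>0$, and $\mu$ is a Borel function with $|\mu|\le K$. Innovation bandits are the case
$$\mu(t)=-\frac{\omega D}{Z(0)+Dt},$$
with learning parameter $\omega$, demand $D>0$, and initial deployment $Z(0)>0$.

We drive all initial states $z=(t,x)$ by the same Brownian motion. After a further time $s$, the log-cost $c(t+s)$ and the state are
$$X^{z}_s=x+\int_t^{t+s}\mu(r)\,dr+\sigma B(s),\qquad \xi^z_s=(t+s,X^z_s). \tag{1}$$
When the superscript is dropped, $\mathbb E_z$ indicates the initial state.

### 2.2 Objective Function

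Let $\alpha>0$ be the discount rate. The utility $u:\mathbb R\to\mathbb R$ is continuous, non-increasing, and bounded above, and it satisfies
$$\mathbb E_z\int_0^\infty e^{-\alpha s}|u(X_s)|\,ds<\infty\quad\text{for every } z. \tag{2}$$
For innovation bandits, this includes $u(x)=-e^x$ when $\sigma^2<2\alpha$.

Following Whittle (1980), the investor may retire at any time for a reward $m$. Put $h=u-\alpha m$. The expected gain from retiring at $\tau$ rather than at once, and its optimal value, are
$$J_z(\tau)=\mathbb E_z\int_0^\tau e^{-\alpha s}h(X_s)\,ds,\qquad v_m(z)=\sup_\tau J_z(\tau)\ge 0. \tag{3}$$
Stopping times refer to the filtration of $B$ and may be infinite. By (2), allowing only finite ones gives the same supremum.

## 3 The Index of an Innovation Bandit

### 3.1 Index and Stopping Boundary

The Gittins index and the stopping boundary are
$$M(t;c)=\inf\{m: v_m(t,c)=0\},\qquad b_m(t)=\inf\{x: v_m(t,x)=0\}. \tag{4}$$
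The relevant retirement rewards form the interval
$$I=\{m\in\mathbb R:\ \inf u<\alpha m<\sup u\}.$$
Indeed, if $\alpha m\ge\sup u$, then $h\le0$ and $b_m\equiv-\infty$. For any other $m\notin I$, the function $h$ is non-negative and not identically zero, so $J_z(\infty)>0$ and $b_m\equiv+\infty$.

### 3.2 Characterization by an Integral Equation

The following is Theorem 1 of Baumgärtner et al. (2025), with its implicit qualifications written out.

**Theorem 1.** *Let $\mu$ and $u$ satisfy the assumptions of Section 2.*

*(i) For every $m\in I$, the boundary $b_m$ is real-valued and Lipschitz. It is the unique continuous function $\beta:[0,\infty)\to\mathbb R$ such that*
$$\int_t^\infty e^{-\alpha s}\,\mathbb E_{t,\beta(t)}\Big[\big(u(c(s))-m\alpha\big)\mathbf 1_{c(s)<\beta(s)}\Big]ds=0\quad\text{for all }t\ge0. \tag{5}$$

*(ii) For every $t\ge 0$ and every $c$ with $u(c)<\sup u$,*
$$M(t;c)=\inf\{m\in\mathbb R: b_m(t)=c\}, \tag{6}$$
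*and the infimum is attained.*

*Proof.* Part (i) consists of Lemma 3 and Propositions 4 and 5 in Appendix B. Part (ii) is proved in Appendix B.4. ∎

If $u$ is strictly decreasing, as it is for $u(x)=-e^x$, then (6) holds for every $c$.

## 4 Discussion

### 4.1 Scope of the Theorem

The three qualifications in Theorem 1 are needed for the statement to be true.

First, for $m\notin I$ the boundary is infinite, so the process in (5) cannot be started on it.

Second, uniqueness fails among arbitrary functions. Let $\beta$ be obtained by raising $b_m$ at a single time. The time integral in (5) ignores this change in the indicator. By Step 1 of Proposition 5, the left side of (5) is therefore $e^{-\alpha t}v_m(t,\beta(t))$, which is still zero.

Third, suppose that $u(c)=\sup u$. Lemma 3 gives $b_m(t)>c$ for all $m\in I$. The set in (6) is then empty, while $M(t;c)=u(c)/\alpha$.

### 4.2 Possible Extensions

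Like the original theorem, ours concerns a drift that depends only on time. The switching argument itself needs less. Besides integrability and the dynamic programming principle, it uses only that the distance to the boundary is continuous in time and almost surely non-zero at each positive time. It may therefore be useful for cost-dependent drifts as well, although the boundary estimates and the uniqueness proof would have to be adapted.

## 5 Conclusion

The integral equation for an innovation bandit follows from two facts. Operating from a state where stopping is optimal cannot yield an expected gain, and operating until the optimal time cannot yield an expected loss. Applying these facts in thin bands on either side of the boundary replaces both smooth fit and the local time calculation.

## A Model Assumptions

| Name | Description |
|---|---|
| Drift | $\mu$ is a Borel function of time with $\lvert\mu\rvert\le K$. It need not be monotone or continuous. |
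| Noise and discounting | $\sigma>0$ and $\alpha>0$ are constants. |
| Utility | $u$ is continuous, non-increasing, bounded above, and satisfies (2). It need not be differentiable. |

## B Proofs

We use three properties of Brownian motion: the strong Markov property, its Gaussian marginals, and its full support. By the last property, $X$ has positive probability of staying uniformly close, on a bounded interval, to any given continuous path with the same starting point.

Until Appendix B.4, we fix $m\in I$ and write $v=v_m$ and $b=b_m$. Any term containing $e^{-\alpha\rho}$ is zero on $\{\rho=\infty\}$.

### B.1 Basic properties of the stopping problem

By (1), for all $s\ge0$,
$$\big|X^{t',x'}_s-X^{t,x}_s-(x'-x)\big|\le 2K|t'-t|. \tag{B1}$$
The first lemma is the classical dynamic programming principle (see Peskir and Shiryaev, 2006, Chapter I). We include the standard argument for completeness.

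**Lemma 2.** *The function $v$ is continuous. For every stopping time $\rho$,*
$$\sup_{\tau\ge\rho}\ \mathbb E_z\int_\rho^\tau e^{-\alpha s}h(X_s)\,ds=\mathbb E_z\big[e^{-\alpha\rho}v(\xi_\rho)\big], \tag{B2}$$
*and the supremum is attained at $\tau=\inf\{s\ge\rho: v(\xi_s)=0\}$.*

*Proof.* For $z'$ near $z=(t,x)$, (B1) gives $u(X_s^{t,x+1})\le u(X_s^{z'})\le\sup u$. By dominated convergence,
$$\sup_\tau|J_{z'}(\tau)-J_z(\tau)|\le \mathbb E\int_0^\infty e^{-\alpha s}\big|u(X^{z'}_s)-u(X^z_s)\big|\,ds\to0\quad\text{as }z'\to z.$$
Hence $v$ is continuous, and a stopping time that is $\varepsilon$-optimal at $z$ is $2\varepsilon$-optimal in a neighborhood of $z$.

The strong Markov property at $\rho$ gives "$\le$" in (B2). For "$\ge$", cover the state space by countably many such neighborhoods. After $\rho$, follow the rule of the first neighborhood that contains $\xi_\rho$.

For attainment, the strong Markov property lets us take $\rho=0$. Let $\tau^*$ be the first zero of $v(\xi_s)$, and choose $\tau_n$ with $J_z(\tau_n)\to v(z)$. By (B2) at $\tau^*$, replacing $\tau_n$ with $\tau_n\wedge\tau^*$ does not decrease its payoff, so we may assume $\tau_n\le\tau^*$. By (B2) at $\tau_n$,
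$$\mathbb E_z\big[e^{-\alpha\tau_n}v(\xi_{\tau_n})\big]\le v(z)-J_z(\tau_n)\to0.$$
Along a subsequence, $e^{-\alpha\tau_n}v(\xi_{\tau_n})\to0$ almost surely. Since $e^{-\alpha s}v(\xi_s)$ is continuous and positive on $[0,\tau^*)$, this forces $\tau_n\to\tau^*$. Dominated convergence gives $J_z(\tau^*)=v(z)$. ∎

Since $m\in I$, the function $h$ has a largest zero, which we call $a$. Thus $h\ge0$ on $(-\infty,a]$ and $h<0$ on $(a,\infty)$. Moreover, $h>0$ far enough to the left.

**Lemma 3.** *We have $v(t,x)=0$ if and only if $x\ge b(t)$. The boundary $b$ is bounded and $2K$-Lipschitz, and $b\ge a$.*

*Proof.* Since $h$ is non-increasing, (B1) gives
$$v(t',x')\le v(t,x)\quad\text{whenever }x'\ge x+2K|t'-t|.$$
Together with the continuity of $v$, this proves the first claim and the inequality $b(t')\le b(t)+2K|t'-t|$. It remains to bound $b$.

From $x<a$, stop on reaching $a$. The running reward is non-negative, and with positive probability the path first visits $\{h>0\}$. So $v(t,x)>0$, and $b\ge a$.

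For the upper bound, replace the drift by the constant $-K$. This lowers every path and preserves (2), so the resulting value $\bar v(x)$ dominates $v(t,x)$ for all $t$. If $\bar v$ had no zero, Lemma 2 would give
$$0\le\bar v(x)=\mathbb E\int_0^\infty e^{-\alpha s}h\big(x-Ks+\sigma B(s)\big)\,ds\quad\text{for all }x.$$
As $x\to\infty$, the right side decreases to $(\inf h)/\alpha<0$, which is impossible. So $\bar v$ has a zero, and this zero bounds $b$ from above. ∎

### B.2 The integral equation by switching

For a Borel function $\beta$, put
$$f_\beta(t,x)=h(x)\mathbf 1_{x<\beta(t)},\qquad W_\beta(z)=\mathbb E_z\int_0^\infty e^{-\alpha s}f_\beta(\xi_s)\,ds.$$
The left side of (5) equals $e^{-\alpha t}W_\beta(t,\beta(t))$.

**Proposition 4.** *The boundary $b$ solves (5).*

*Proof.* Start at $z=(t,b(t))$ and let $Y_s=X_s-b(t+s)$. This process is continuous and $Y_0=0$. Given levels $p<q$, we switch on when $Y\le p$ and off when $Y\ge q$. That is, $\tau_0=0$ and, for $k\ge1$,
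$$\rho_k=\inf\{s\ge\tau_{k-1}:Y_s\le p\},\qquad \tau_k=\inf\{s\ge\rho_k:Y_s\ge q\}.$$
A continuous path crosses $[p,q]$ only finitely often in bounded time, so $\rho_k\to\infty$. By (2), the expected payoff of this rule is
$$G(p,q)=\sum_{k\ge1}\mathbb E_z\int_{\rho_k}^{\tau_k}e^{-\alpha s}h(X_s)\,ds.$$

For $(p,q)=(0,\varepsilon)$, every spell begins on the boundary, where $v=0$. By Lemma 2, every term is at most zero.

For $(p,q)=(-\varepsilon,0)$, the time $\tau_k$ is the first zero of $v(\xi_s)$ after $\rho_k$. By Lemma 2, the $k$-th term equals $\mathbb E_z[e^{-\alpha\rho_k}v(\xi_{\rho_k})]\ge0$. Thus
$$G(0,\varepsilon)\le0\le G(-\varepsilon,0). \tag{B3}$$

Both rules are on whenever $Y_s<-\varepsilon$ and off whenever $Y_s>\varepsilon$. So both payoffs differ from $W_b(z)$ by at most
$$\mathbb E_z\int_0^\infty e^{-\alpha s}|h(X_s)|\,\mathbf 1_{|Y_s|\le\varepsilon}\,ds.$$
This tends to zero with $\varepsilon$, by (2) and because $\mathbb P(Y_s=0)=0$ for $s>0$. Hence (B3) gives $W_b(z)=0$. ∎

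### B.3 Uniqueness of the solution

**Proposition 5.** *If $\beta:[0,\infty)\to\mathbb R$ is continuous and solves (5), then $\beta=b$.*

*Proof.* Write $W=W_\beta$ and $f=f_\beta$. By assumption, $W$ vanishes on the graph of $\beta$. For every stopping time $\rho$, the strong Markov property gives
$$W(z)=\mathbb E_z\Big[\int_0^\rho e^{-\alpha s}f(\xi_s)\,ds+e^{-\alpha\rho}W(\xi_\rho)\Big]. \tag{B4}$$

*Step 1: $W\le v$.* Let $\rho$ be the first time that $\xi$ lies on the graph of $\beta$. By continuity, the path cannot change sides before $\rho$. So (B4) gives
$$W(t,x)=0\ \text{ for }x\ge\beta(t),\qquad W(t,x)=J_{t,x}(\rho)\ \text{ for }x<\beta(t). \tag{B5}$$
In both cases $W\le v$. By Proposition 4, (B5) also applies to $b$, and Lemma 2 then shows that $W_b=v$.

*Step 2: $\beta\le b$.* Suppose that $\beta(t)>b(t)$. Start at $z=(t,\beta(t))$ and let $\rho$ be the first time on the graph of $b$. Then $W(\xi_\rho)\le v(\xi_\rho)=0$ when $\rho<\infty$. Before $\rho$ we have $X>a$, so $f(\xi_s)\le0$. With positive probability, the path enters the open region between the two graphs before $\rho$, and there $f<0$. So (B4) gives $W(z)<0$, a contradiction.

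*Step 3: $W\ge0$.* By Step 2 and Lemma 3, $\beta$ is bounded above, so $f$ is bounded. Differentiating the Gaussian density gives
$$\big|\partial_x\,\mathbb E_{t,x}f(\xi_s)\big|\le\frac{\|f\|_\infty}{\sigma\sqrt s}.$$
This bound is integrable against $e^{-\alpha s}ds$, so $\partial_xW$ exists everywhere and is bounded. By the first part of (B5), it vanishes on the graph of $\beta$.

Fix $x<\beta(t)$, and let $\rho$ be the stopping time of Step 1 for the initial state $(t,x)$. Apply (B4) with this same $\rho$ to the path started at $(t,x-\varepsilon)$. Before $\rho$, that path lies below $\beta$ and earns $h(X_s-\varepsilon)\ge h(X_s)$. Therefore
$$W(t,x-\varepsilon)-W(t,x)\ge\mathbb E\Big[e^{-\alpha\rho}\,W\big(t+\rho,\beta(t+\rho)-\varepsilon\big)\Big].$$
The right side is $o(\varepsilon)$ by bounded convergence. So $\partial_xW\le0$ below the graph of $\beta$. As $W=0$ on and above the graph, $W\ge0$.

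*Step 4: $\beta\ge b$.* Suppose first that $\beta(t)<a$ for some $t$. Start at $z=(t,\beta(t))$ and let $\rho$ be the first time that $X=a$. Before $\rho$ we have $f(\xi_s)\ge0$, and with positive probability the path visits the open set $\{f>0\}$. So (B4) and Step 3 give $W(z)>0$, a contradiction.

Hence $a\le\beta\le b$. Since $h\le0$ on $[a,\infty)$, it follows that $f_b\le f_\beta$, and so $v=W_b\le W$. In particular, $v(t,\beta(t))=0$ for every $t$, which means that $\beta\ge b$. ∎

### B.4 From the boundary to the index

*Proof of Theorem 1(ii).* By (3), the map $m\mapsto v_m(t,c)$ is non-increasing and $1$-Lipschitz. It is positive for sufficiently negative $m$ and zero for $\alpha m\ge\sup u$. So $m:=M(t;c)$ is finite and is its smallest zero. Equivalently,
$$b_m(t)\le c<b_{m'}(t)\quad\text{for all }m'<m. \tag{B6}$$
As $u$ is not constant, Section 3.1 then gives $\inf u<\alpha m\le\sup u$. In view of (B6), it suffices to show that $b_m(t)\ge c$.

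Choose $m_n\in I$ strictly increasing to $m$. The boundaries $b_{m_n}$ decrease in $n$, are $2K$-Lipschitz, and exceed $c$ at time $t$. They therefore converge to a real-valued Lipschitz function $\beta$ with $\beta(t)\ge c$.

This limit solves (5) with reward $m$. Indeed, the equation for $b_{m_n}$ at an initial time $r$ has the integrand
$$\Big(u\big(b_{m_n}(r)+X^{r,0}_s\big)-\alpha m_n\Big)\,\mathbf 1\big\{b_{m_n}(r)+X^{r,0}_s<b_{m_n}(r+s)\big\}.$$
These integrands are uniformly bounded, because $b_{m_n}\le\sup b_{m_1}<\infty$. For each $s>0$, they converge almost surely to the integrand for $\beta$ and $m$, because $X_s^{r,0}$ has no atoms. Dominated convergence gives the claim.

If $\alpha m=\sup u$, the integrand in (5) is non-positive. Since $u(\beta(t))\le u(c)<\sup u$, continuity of $u$ and $\beta$ makes it negative with positive probability at all times shortly after $t$. This contradicts (5).

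So $m\in I$, and Proposition 5 yields $\beta=b_m$. Hence $b_m(t)=\beta(t)\ge c$. ∎
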